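# The Sample Complexity Of Online Quantile Temporal-Difference Learning Without Regularity Assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantile temporal-difference learning (QTD) estimates return distributions through a stochastic recursion whose drift may be discontinuous. We determine its worst-case dependence on the effective horizon $H=1/(1-\gamma)$. For arbitrary bounded rewards, we show that $\widetilde O(H^{7/2}\varepsilon^{-2})$ synchronous iterations, each using fresh samples, give Wasserstein error $\varepsilon$. We also show that no non-increasing stepsize sequence improves the exponent $7/2$, and that tail averaging with the usual stepsizes does not improve it either. Online QTD is therefore not minimax optimal. Its exponent lies strictly between that of categorical temporal-difference learning, which is $3$, and that of Q-learning, which is $4$. Both proofs use a one-sided comparison in place of smoothness.

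## 1. Introduction

Distributional reinforcement learning [2] seeks the law $\mu_x$ of the discounted return from each state $x$. If $(R,X')$ denotes the reward and next state drawn at $x$, the distribution functions of these laws satisfy
$$F^*(x,z)=\mathbb E\,F^*\big(X',(z-R)/\gamma\big).\tag{1}$$
Categorical methods solve (1) by updating probabilities on a fixed grid, which is a linear recursion. Quantile methods, including the QR-DQN agent [6], move particles along subgradients of the quantile loss. Their mean update is discontinuous when the rewards have atoms, and it has no restoring force inside gaps of the support.

The minimax sample complexity of the problem in $W_1$ distance is $\widetilde\Theta(H^3\varepsilon^{-2})$, and categorical methods attain it [12, 14]. This raises a first question.

*Is online QTD minimax optimal over all Markov reward processes with bounded rewards?*

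We show that it is not, even with deterministic rewards. The other basic nonlinear recursion of the field, Q-learning, loses a full factor of $H$ [11], so a second question follows.

*How much does the nonlinearity of QTD cost?*

Our answer is that, with enough particles and the best non-increasing stepsizes, the worst-case error after $T$ iterations is
$$H^{7/4+o(1)}\,T^{-1/2}.$$

### 1.1. Related Literature

#### 1.1.1. Results for linear updates

Estimating only the mean return already requires order $H^3\varepsilon^{-2}$ samples per state [1, 14]. For the whole distribution, this rate is attained up to logarithms by a model-based method [14] and by categorical temporal-difference learning [12]. These analyses rest on a law of total variance, a version of which we also use.

#### 1.1.2. Results for nonlinear updates

**(A) Q-learning.** Order-based sandwich arguments for Q-learning were developed in [15]. Its sharp complexity is $\widetilde\Theta(H^4\varepsilon^{-2})$ [11], and the loss comes from the maximum over actions. No such maximum is present in policy evaluation.

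**(B) Quantile methods.** Rowland et al. [13] proved almost sure convergence of QTD for general rewards, without a rate. They also showed that its fixed points are within $H^2/(2m)$ of the truth when $m$ particles are used. Cheng et al. [3] obtained a last-iterate bound whose leading term in $W_\infty$ scales as $\sqrt{m/T}$, using stability near the target. The minimax question for QTD is treated in [9] for rewards with continuous, bounded and positive densities. Statistical rates for quantile methods are also studied in [4].

#### 1.1.3. Monotone schemes

Comparison of monotone schemes with smooth subsolutions is classical [5], as is the addition of a corrector to a test function [7]. Geometric stepsize decay is analysed for least squares in [8]. The bias in our lower bound comes from a squared-gradient term, as in interface growth [10], and our parabolic subsolutions are those of the Hopf–Lax formula.

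**Table 1.** Horizon dependence of the sample complexity, ignoring subpolynomial factors.

| | Method | Upper bound | Lower bound |
|---|---|---|---|
| [14] | model-based, categorical | $H^3$ | $H^3$ |
| [12] | categorical TD | $H^3$ | $H^3$ |
| [11] | Q-learning (values) | $H^4$ | $H^4$ |
| [13] | QTD | asymptotic | – |
| Present work | QTD | $H^{7/2}$ | $H^{7/2}$ |

### 1.2. Summary of contributions and comparison with literature

- We prove an error bound $\widetilde O(H^{7/4}T^{-1/2})$ for the last iterate of unmodified QTD. It needs no density, stored data or instance-dependent burn-in.
- We prove a lower bound with the same exponent for every non-increasing stepsize sequence.
- We extend the lower bound to tail-averaged iterates under constant or polynomially decaying stepsizes.

To our knowledge, neither the exponent $7/2$ nor any polynomial separation of this kind between online QTD and categorical TD was known. Our hard instances have deterministic rewards and depend on $T$, so they do not conflict with guarantees for a fixed regular model.

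### 1.3. Notation

For laws on $\mathbb R$, $W_1$ is the $L^1$ distance between distribution functions. We write $e_\pm=\max\{\pm e,0\}$. The letter $C$ denotes an absolute constant that may change between occurrences. The symbols $\mathbb E_t$ and $\mathrm{Var}_t$ are conditional on the samples drawn before time $t$. Parameters introduced in Appendices B and C are local to those appendices.

## 2. The Non-Smooth Setting

### 2.1. Quantile estimates and barriers

Let the state space $\mathcal X$ have $S$ elements. An estimate is an array $\theta\in\mathbb R^{\mathcal X\times m}$, and particle $i$ has level $\tau_i=(2i-1)/(2m)$. The error of $\theta$ is
$$\mathcal E(\theta)=\max_x W_1\Big(\frac1m\sum_i\delta_{\theta(x,i)},\ \mu_x\Big).$$
For iterates $\theta_t$, put $F_t(x,z)=\frac1m\#\{i:\theta_t(x,i)<z\}$.

**Definition 1.** A function $\Phi$ is a *barrier* for $x$ at time $t$ if $\Phi(\theta_t(x,i))\le\tau_i$ for every $i$.

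The maximum of two barriers is a barrier, and so is any function below a barrier.

**Lemma 1.** *A non-decreasing barrier satisfies $F_t(x,z)\ge\min\{1,\Phi(z)\}-1/m$ for all $z$.*

*Proof.* Every particle with $\tau_i<\Phi(z)$ lies strictly to the left of $z$. ∎

### 2.2. Assumptions

**Assumption A1.** Rewards lie in $[0,1]$ and $\gamma\in[1/2,1)$. At each time $t$, a fresh independent sample $(R_t(x),X'_t(x))$ is drawn at every state $x$.

The joint law of reward and next state is otherwise arbitrary.

**Assumption A2.** The entries of $\theta_0$ lie in $[0,H]$. The stepsizes $\alpha_t\in(0,1]$ are deterministic and non-increasing.

**Assumption A3.** The number of particles satisfies $m\ge\sqrt{HT}$.

Assumption A3 makes the quantization bound $H^2/m$ of [13] no larger than the minimax error $H^{3/2}T^{-1/2}$. The loss that we exhibit is thus due to the learning dynamics.

## 3. Main Results

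The algorithm is
$$\textbf{(QTD):}\qquad \theta_{t+1}(x,i)=\theta_t(x,i)+\alpha_t\big(\tau_i-K_t(x,\theta_t(x,i))\big),\tag{2}$$
where $K_t(x,z)=F_t\big(X_t'(x),(z-R_t(x))/\gamma\big)$.

### 3.1. Theoretical Guarantees

**Theorem 1.** *There is an absolute constant $c$ with the following property. Let A1–A3 hold, let $\delta\in(0,1)$, and put $L=10+\log(SmHT/\delta)$. Suppose that $T\ge L^cH^{7/2}$ and*
$$\alpha_t=4H^{5/4}T^{-1/2}e^{-Lt/T}.$$
*Then, with probability at least $1-\delta$,*
$$\mathcal E(\theta_T)\le L^c\,H^{7/4}\,T^{-1/2}.$$

*Proof.* See Appendix D. ∎

**Corollary 1.** *For $\varepsilon\in(0,1]$ and $m=\lceil\sqrt{HT}\rceil$, it suffices to take $T=\widetilde O(H^{7/2}\varepsilon^{-2})$ to obtain $\mathcal E(\theta_T)\le\varepsilon$ with probability $1-\delta$.*

**Theorem 2.** *Fix $\beta>0$ and $k_0\ge2$, and let $H$ be a sufficiently large integer. Let $\theta_0=0$, $H^2\le T\le H^{k_0}$ and $\sqrt{HT}\le m\le H^{k_0}$. For any stepsizes satisfying A2, there is a process satisfying A1, with at most $2H$ states and deterministic rewards, on which*
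$$\mathcal E(\theta_T)\ge H^{7/4-\beta}\,T^{-1/2}$$
*with probability at least $1-1/H$.*

*If also $\alpha_{\lfloor T/4\rfloor}\le k_0\alpha_{T-1}$, the same statement holds for the average of the iterates $\theta_t$ with $T/2\le t\le T$.*

*Proof.* See Appendix D. ∎

**Corollary 2.** *In the setting of Theorem 2, a uniform guarantee of error $\varepsilon$ with probability $1/2$ requires $T\ge H^{7/2-2\beta}\varepsilon^{-2}$.*

### 3.2. Overview of proof techniques

A lower bound on $K_t$ limits how far a particle can move to the right. This one-sided fact allows comparison with a smooth barrier, however irregular $F_t$ is (Lemma 2). The upper bound then has three steps.

- We add a logarithmic ramp to $F^*$. Discounting turns the slope of the ramp into a restoring drift.
- We add a linear response to the sampling noise, damped after $\sqrt H$ transitions (Lemma 4).
- We show that the restoring drift absorbs both the cost of damping and the nonlinear remainder (Proposition 1).

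The lower bound uses a barrier that lies *above* the true distribution function.

- One state produces fluctuations of both signs (Lemmata 6 and 7).
- A deterministic path transmits them (Lemma 8).
- Along the path, upward fluctuations widen until they cover all times (Lemma 9). A cycle accumulates the resulting bias (Proposition 2).

## 4. An Example Attaining the Rate

### 4.1. A cycle with one noisy state

Take states $0,1,\dots,n$, each with reward $1/2$. Take also absorbing states $\bar0,\dots,\bar H$, where $\bar j$ has reward $j/H$ and hence return $j$. Each state $k\ge1$ moves to $k-1$. State $0$

- stays at $0$ with probability $1-1/w$;
- moves to $n$ with probability $(1-p)/w$;
- moves to a random absorbing state $\bar J$ with probability $p/w$.

For integers $0\le j<H$ we set $\mathbb P(J\le j)=G(j)$, where
$$G(z)=\tau_*+g\ell\,(e^{z/\ell}-1).\tag{3}$$
Thus $J$ has atoms at both ends, separated by a small, slowly increasing density. The parameters are fixed in Appendix C.

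### 4.2. The origin of the exponent

This paragraph is informal and is not used in the proofs. The particles at state $0$ fluctuate together by about $A\approx\sqrt{\alpha p/g}$. A fluctuation travels along the path at a speed proportional to the local density. Since the density increases with $z$, the leading edge of an upward pulse outruns its trailing edge. For $n\approx w^2$, successive pulses merge once $An\gtrsim H$.

Each passage through the cycle then adds a bias $A$. With $p\approx n/H$, the total bias $A/p$ is of order $H$ when $A\approx n$. Both conditions hold at $A\approx n\approx\sqrt H$, that is, at $\alpha\approx gH^{3/2}$. Smaller stepsizes can remove the bias only if $\alpha T\gtrsim H/g$. The critical density is therefore $g\approx H^{-1/4}T^{-1/2}$, and the error is $gH^2$.

## 5. Conclusion and discussion

Online QTD has horizon exponent $7/2$, so it is polynomially less efficient than categorical TD in the worst case. Our bounds agree up to logarithms and an arbitrarily small power of $H$. They concern synchronous sampling, stepsizes shared by all particles, and the regime of Assumption A3. We leave open whether coordinatewise adaptive stepsizes or target networks restore the exponent $3$.

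## A. Preliminary Estimates

All particles stay in $[-H,2H]$. Indeed, while this holds, a particle above $2H-1$ sees $K_t=1$, a particle below $1-H$ sees $K_t=0$, and no particle moves by more than $1$.

**Lemma 2.** *Write $\theta=\theta_t(x,i)$ and $\theta^+=\theta_{t+1}(x,i)$. Suppose that $K_t(x,\theta)\ge\Phi(\theta)-Y$, and that $\Phi^+$ is non-decreasing and $1/\alpha_t$-Lipschitz between $\theta^+$ and $\theta+\alpha_tY$. Then*
$$\Phi^+(\theta^+)-\tau_i\le(\Phi(\theta)-\tau_i)_++\big[\Phi^+(\theta+\alpha_tY)-\Phi(\theta)\big].$$

*Proof.* Let $e=\Phi(\theta)-\tau_i$. By (2), $\theta^+\le\theta+\alpha_tY+\alpha_te_-$, so $\Phi^+(\theta^+)\le\Phi^+(\theta+\alpha_tY)+e_-$. Subtract $\tau_i=\Phi(\theta)-e$. ∎

**Lemma 3.** *Let $\vartheta,\kappa>0$, and let $Z_t$, $t<T$, depend on the samples up to time $t$. Suppose that*
$$\vartheta|Z_t-\mathbb E_tZ_t|\le1,\qquad \mathbb E_tZ_t+\vartheta\,\mathrm{Var}_tZ_t\le0.$$
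*Then, with probability at least $1-Te^{-\vartheta\kappa}$, the following holds for every $t$: if $e_0\le0$ and $e_{u+1}\le(e_u)_++Z_u$ for all $u<t$, then $e_t\le\kappa$.*

*Proof.* The bound $e^y\le1+y+y^2$ for $|y|\le1$ gives $\mathbb E_te^{\vartheta Z_t}\le1$. Apply Ville's inequality from each starting time. With the stated probability, every sum of consecutive $Z_u$ is at most $\kappa$. Finally, $e_t\le\max_{u<t}\sum_{u\le l<t}Z_l$ for $t\ge1$. ∎

## B. Estimates for the upper bound

Here $A\lesssim B$ means $A\le L^CB$. Put $\eta=L^{-c_0}$, where the absolute constant $c_0$ is chosen last. No implied exponent depends on $c_0$, so a quantity $\lesssim\sqrt\eta$ can be made smaller than any prescribed power of $1/L$. Set
$$n=\sqrt H,\quad \Delta=\eta^{-1}H^{3/4}T^{-1/2},\quad r=L/T,\quad b_t=4He^{-rt},\quad q=4L.$$
Taking $c\ge2c_0$ in Theorem 1, we have
$$\alpha_t=\frac{\eta\Delta b_t}{n},\qquad r=\frac{L\eta^2\Delta^2}{nH},\qquad \frac1m\le\frac{\eta\Delta}H,\qquad\Delta\le\frac1H.\tag{4}$$

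### B.1. Auxiliary processes

Let $h=b_T/(8H)$. For $\omega=(x,z)\in\mathcal X\times h\mathbb Z$, let $\omega'=(X'_t(x),z')$, where $z'$ is $(z-R_t(x))/\gamma$ rounded up to $h\mathbb Z$. Let $P$ be the kernel of this transition, and put $P_A=e^{-A(I-P)}$. Define
$$N_t(\omega)=F^*(\omega')-PF^*(\omega),\qquad v(\omega)=\mathbb EN_t(\omega)^2.$$
By (1), $PF^*\ge F^*$, and so $v\le P(F^{*2})-F^{*2}$. Telescoping gives
$$\int_0^\infty P_Av\,dA=\sum_{k\ge0}P^kv\le1.\tag{5}$$
Set
$$V_0=\int_0^{H+2}\frac{P_Av}{1+A}\,dA,\qquad V=V_0+\frac1H,\qquad U=\int_0^{H+2}\frac{(I+P)P_A(1-F^{*2})}{1+A}\,dA.$$
Then
$$v\le CV,\qquad 0\le U,V\lesssim1,\qquad U-PU\ge V_0+PV_0.\tag{6}$$

For $s>0$ define
$$\phi_t(s)=\Delta\log\frac{s}{4H}-\Big(\frac{b_t}{s}\Big)^q,\qquad g_t=\phi_t',\qquad a_t=\alpha_tg_t.$$
We abbreviate $\lambda=sg_t(s)=\Delta+q(b_t/s)^q$ and $\bar a=\eta\Delta\lambda/n$. On the interval $I_t=\{0<s\le4H:(b_t/s)^q\le10\}$,
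$$s\ge\frac{b_t}2,\quad \Delta\le\lambda\lesssim1,\quad \frac{\alpha_t}s\le\frac{2\eta\Delta}n,\quad a_t\le2\bar a,\quad \bar a\lesssim\frac{\eta\Delta}{n}\le\eta H^{-3/2}.\tag{7}$$
With $Q=I-P+I/n$ acting on $\omega$, the corrector $\xi_t(\omega,s)$ is given by
$$\xi_0=0,\qquad \xi_{t+1}=e^{-a_t(s)Q}\xi_t+a_t(s)N_t.\tag{8}$$

### B.2. Bounds on the corrector

**Lemma 4.** *With probability at least $1-\delta/4$, for all $t\le T$, all $\omega$, all $s\in I_t$ and $j=0,1,2$,*
$$|Q\xi_t|\lesssim\sqrt{\bar aV},\qquad |s^j\partial_s^j\xi_t|\lesssim\sqrt{\bar a\,n^j\min\{1,nV\}}.\tag{9}$$

*Proof.* Write $P_A=\sum_k\pi_k(A)P^k$ with Poisson weights $\pi_k(A)$. Their derivatives satisfy $\sum_k(\pi_k^{(j)})^2/\pi_k=j!A^{-j}$. Cauchy–Schwarz therefore gives
$$|(I-P)^jP_Af|^2\le j!A^{-j}P_Af^2.$$
For $A\le1$ we use instead the kernel inequality $(I+P)^2\le2eP_1$. Since $P_A\le e^uP_{A+u}$ for $u\ge0$, we obtain
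$$|Q^je^{-AQ}f|^2\le Ce^{-A/n}(1+A)^{-j}P_{A+1}f^2,\qquad j\le2.\tag{10}$$

By (8), $\xi_t=\sum_{u<t}a_ue^{-A_uQ}N_u$, where $A_u=\sum_{u<l<t}a_l$. The summands are independent and centred. Summing the inequality $a_u-a_{u+1}\le4qr\,a_{u+1}$ and using (4) and (7) gives
$$a_u\lesssim\bar a(1+A_u/n).$$
Moreover, $|s^j\partial_s^ja_u|\lesssim a_u$ and $|s^j\partial_s^jA_u|\lesssim A_u$. By (10), the square of the $u$-th summand of $s^j\partial_s^j\xi_t$ is thus
$$\lesssim\bar a\,a_u(1+A_u)^je^{-A_u/(2n)}P_{A_u+1}N_u^2.$$
The same bound with $j=-1$ holds for $Q\xi_t$.

The intervals $[A_u,A_u+a_u)$ are disjoint. If $A_u\le H$ then $a_u\le1$, and otherwise $a_u\le A_u$. Comparing sums with integrals, the total variance is
$$\lesssim\bar a\int_0^{H+1}(1+A)^je^{-A/(2n)}P_{A+1}v\,dA+\bar a\int_H^\infty A^2e^{-A/(4n)}dA.$$
The last integral is at most $C/H$. Hence the variance is $\lesssim\bar an^{j+1}V$. For $j\ge0$ it is also $\lesssim\bar an^j$, by (5). Each summand is $\lesssim\bar an^{j_+/2}$, and $\bar a\le1/H\le V$. Bernstein's inequality gives (9) for fixed $(t,\omega,s)$.

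The corrector vanishes unless $0\le z\le2H$, since the two complementary regions are absorbing and $F^*$ is constant on each. On $I_t$, the quantities in (9) are $e^{CL}$-Lipschitz in $s$, while the right-hand sides exceed $e^{-CL}$. A union bound over a net of size $e^{CL}$ completes the proof. ∎

### B.3. The comparison

Define $\kappa(\omega)=\Delta V(\omega)/12$ and
$$\Phi_t(\omega,s)=F^*(\omega)-\Delta U(\omega)-\Delta+\phi_t(s)+\xi_t(\omega,s).$$
Write $\partial_s\Phi_t=g_t(1+\rho)$. When (9) holds, we have on $I_t$
$$\rho^2\lesssim\eta\frac\Delta\lambda\min\{1,nV\},\qquad |\partial_s^2\Phi_t|\lesssim\frac{\sqrt n\,g_t}{s},\qquad \Phi_t\le F^*-\frac12\Big(\frac{b_t}s\Big)^q.\tag{11}$$
In particular, $|\rho|\le1/2$.

**Proposition 1.** *With probability at least $1-\delta/2$, for all $t\le T$, $\omega=(x,z)$ and $s\in I_t$,*
$$F_t(x,z+s)\ge\Phi_t(\omega,s)-\kappa(\omega)-1/m.\tag{12}$$

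*Proof.* Under (9), the claim is immediate from (11) unless $0\le z\le2H$. Fix such an $\omega$ and a particle $i$, and put $s=\theta_t(x,i)-z\le2H$. Let $e_t=\Phi_t(\omega,s)-\tau_i$ if $s\in I_t$, and $e_t=-\infty$ otherwise. Then $e_0=-\infty$. As in Lemma 1, the bounds $e_t\le\kappa(\omega)$ for all $(\omega,i)$ imply (12) at time $t$.

We construct increments $Z_t$ for Lemma 3. Set $Z_t=0$ if (9) fails at time $t$, if $s\le0$, or if $(b_t/s)^q>5$. In the last two cases, (11) gives $e_{t+1}\le0$ on the event of Lemma 4, because $q\alpha_t/b_t$ and $qr$ are small. Assume from now on that none of these cases occurs.

*Step 1: a lower bound on $K_t$.* Let $s'=s(1+1/(2H))$. Then $(z+s-R_t(x))/\gamma\ge z'+s'$, and
$$\Phi_t(\omega',s')-\Phi_t(\omega',s)\ge\tfrac12\big(\phi_t(s')-\phi_t(s)\big)\ge\frac{\Delta+(b_t/s)^q}{6H}.$$
If (12) holds at time $t$, then (4) and (6) give $K_t(x,z+s)\ge\Phi_t(\omega,s)-Y$, where
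$$Y=-N_t-(P-I)\xi_t-M-\sigma,\qquad \sigma=\frac1{24}\Big(\Delta V+\frac{(b_t/s)^q}{H}\Big).$$
Here $M$ is $\xi_t(\omega',s)-\Delta U(\omega')-\kappa(\omega')$ minus its conditional mean. We note that
$$|M|\lesssim\Delta+\sqrt{\bar a},\quad |Y|\lesssim1,\quad \mathbb E_tY^2\lesssim V,\quad \Delta V+\lambda/H\lesssim\sigma.$$

Define $Z_t=\Phi_{t+1}(\omega,s+\alpha_tY)-\Phi_t(\omega,s)$. All points within $\alpha_t(1+|Y|)$ of $s$ lie in $I_t$. At these points, differentiating (8) gives
$$|\partial_s\Phi_{t+1}-\partial_s\Phi_t|\lesssim rg_t+\frac{a_t}s\big(|N_t|+\sqrt{\bar an}\big).\tag{13}$$
So $\Phi_{t+1}$ is increasing and $1/\alpha_t$-Lipschitz there. By Lemma 2, (12) at time $t$ implies $e_{t+1}\le(e_t)_++Z_t$.

*Step 2: the mean.* By (8), $\xi_{t+1}-\xi_t=a_t(N_t-Q\xi_t)+O(a_t^2)$. Expanding $Z_t$ to first order, the leading noise cancels:
$$\frac{Z_t}{a_t}=-\sigma-\frac{\xi_t}n-M+\rho Y+\frac{\phi_{t+1}-\phi_t}{a_t}+O(a_t)+\mathcal R.$$
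By (7), (11) and (13), the remainder obeys $|\mathcal R|\lesssim\eta\Delta(Y^2+N_t^2+1/H)$. Thus $a_t+\mathbb E_t|\mathcal R|\lesssim\eta\sigma$.

The two main errors are controlled by (9) and (11):
$$\frac{|\xi_t|}n\lesssim\sqrt{\eta\,\Delta V\cdot\frac\lambda H}\lesssim\sqrt\eta\,\sigma,\qquad |\rho\,Q\xi_t|\lesssim\eta\Delta V\lesssim\eta\sigma.$$
Since $\mathbb E_tY=Q\xi_t-\xi_t/n-\sigma$, it follows that $|\rho\,\mathbb E_tY|\lesssim\sqrt\eta\,\sigma$. Finally, $a_t\ge\alpha_t\Delta/s$ and (4) give
$$\frac{\phi_{t+1}-\phi_t}{a_t}\lesssim\frac\eta H\Big(\frac{b_t}s\Big)^{q-1}\le\frac{2\eta}H\Big(\Big(\frac{b_t}s\Big)^q+2^{-q}\Big)\lesssim\eta\sigma.$$
For large $c_0$, we conclude that $\mathbb E_tZ_t\le-a_t\sigma/2$.

*Step 3: the fluctuations.* We have $Z_t-\mathbb E_tZ_t=-a_t\big((1+\rho)M+\rho N_t-\mathcal R+\mathbb E_t\mathcal R\big)$. By (4), (7) and (11),
$$|Z_t-\mathbb E_tZ_t|\lesssim\bar a\big(\Delta+\sqrt{\bar a}+|\rho|\big)\lesssim\frac{\eta\Delta}H\lesssim\eta\kappa,$$
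$$\frac{\mathrm{Var}_tZ_t}{a_t}\lesssim\bar a(\Delta^2+\bar a)+\bar a\rho^2v\lesssim\eta\frac\Delta H\frac\lambda H+\eta\Delta^2Vv\lesssim\eta\kappa\sigma.$$
Lemma 3 therefore applies with $\vartheta=L^{C}/\kappa$, for any fixed $C$, once $c_0$ is large. There are $e^{O(L)}$ pairs $(\omega,i)$, so its conclusion holds for all of them with probability at least $1-\delta/4$. On this event and that of Lemma 4, induction on $t$ gives (12). ∎

## C. Estimates for the lower bound

Work under the hypotheses of Theorem 2. Put
$$\nu=\min\{\beta/21,10^{-3}\},\qquad \Lambda=H^\nu,\qquad L=\log H,\qquad \Sigma_0=H^{5/4}\sqrt T.$$
Asymptotic notation refers to $H\to\infty$. An event is *overwhelming* if its failure probability is smaller than every power of $1/H$. The *length* of a time interval is the sum of its stepsizes.

Suppose we are given $t_1\le t_2\le T$, $\Sigma\in[\Sigma_0/\Lambda,\Lambda\Sigma_0]$ and $\underline\alpha\ge\Sigma_0/(\Lambda T)$ such that:

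- **(a)** $[0,t_1)$ has length at least $\Lambda^{19}\Sigma_0$;
- **(b)** $[t_1,t_2)$ has length at least $3L^6\Sigma$, and $\underline\alpha\le\alpha_t\le\Lambda\underline\alpha$ on it;
- **(c)** $[t_2,T)$ has length at most $\Sigma$, and $\alpha_t\le\underline\alpha$ on it.

Use the process of Section 4.1 with
$$n=\lfloor\sqrt H\rfloor,\quad w=H^{1/4}\Lambda^3,\quad p=H^{-1/2}\Lambda^{13},\quad \ell=H\Lambda^2,\quad g=\frac n{pL^3\Sigma},\quad \tau_*=\frac{gA_0^2}{p\underline\alpha}.$$
The amplitude $A_0$ and the remaining auxiliary parameters are
$$A_0=\sqrt H\Lambda^9,\quad A_1=\Lambda A_0,\quad D=\Lambda^5,\quad b=\frac H{L^2},\quad b_0=\frac{A_0}{pL}=\frac H{\Lambda^4L},\quad r=\frac{pg}{nL}=\frac1{L^4\Sigma}.$$
Direct substitution gives
$$\tau_*\le\Lambda^{-6},\quad \frac{H}{\Lambda^{15}\Sigma_0}\le g\le H^{-5/4},\quad \frac1m\le gH^{-1/5},\quad \frac{A_1}b=o(p),\quad Dw=o(A_0).\tag{14}$$
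For $|z|\le4H$, we have $G(z)\le1/4$ and $G'(z)=g(1+O(\Lambda^{-2}))$. At the non-absorbing states, discounting displaces a point by at most $2$:
$$K_t(k,z)\ge F_t(X'_t(k),z-2),\qquad z\in[-H,2H].\tag{15}$$

**Proposition 2.** *Let $t_3\le t_2$ be the first time at which $[t_1,t_3)$ has length at least $3L^6\Sigma$. With overwhelming probability,*
$$\Gamma^*(z)=G(z)+gb_0/4-2e^{(H/8-z)/b}$$
*is a barrier for state $n$ at every $t\in[t_3,T]$. Any estimate with this barrier has error at least $\Lambda^{-20}H^3/\Sigma_0$.*

The rest of this appendix proves the proposition.

### C.1. The absorbing states

**Lemma 5.** *For $t\ge t_1$ and every $j$, $F_t(\bar j,j+b_0/2)\ge1-2gb_0$.*

*Proof.* Put $\kappa=gb_0$ and use the coordinate $s=z-j$. Define
$$\Phi_t(s)=\min\Big\{s-d_t,\ 1-\kappa+\frac{\kappa s}{4H}\Big\},\qquad d_{t+1}=\max\Big\{\Big(1-\frac{\alpha_t\kappa}{16H^2}\Big)d_t,\ \frac{b_0}4\Big\},$$
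with $d_0=2H$. Then $\Phi_0$ is a barrier. Suppose that $\Phi_t$ is one.

A particle with $s\le d_t-2$ has $\Phi_{t+1}\le0$ at its next position. Any other particle has $s\ge d_t/2$. By Lemma 1 and (14), it sees
$$K_t\ge\Phi_t(s/\gamma)-1/m\ge\Phi_t(s)-Y,\qquad Y=-\kappa d_t/(16H^2).$$
Since $\Phi_{t+1}(s+\alpha_tY)\le\Phi_t(s)$, Lemma 2 shows that $\Phi_{t+1}$ is a barrier. By (a), $d_{t_1}=b_0/4$. Lemma 1 now gives the claim. ∎

### C.2. The noisy state

We treat $[t_1,t_2]$ and $[t_2,T]$ as two phases. Let $\sigma_t$ be the length elapsed in the current phase, and define:

| | $f_t(z)$ | $h_t$ | $A$ |
|---|---|---|---|
| Phase I | $\exp\big((H/8-z)/b+(3L^2-r\sigma_t)_+\big)$ | $b_0$ | $A_1$ |
| Phase II | $2\exp\big((H/8-z)/b\big)$ | $b_0/2-10gA\sigma_t/n$ | $LA_0$ |

By (c), $h_t\ge b_0/4$ throughout. Put
$$\Gamma_t=G+gh_t-f_t,\qquad \Psi_t=\Gamma_t+\frac p2f_t-gA_0.$$
Let
$$N_t=\tau_*\mathbf 1\{X'_t(0)\text{ is absorbing}\}-\mathbf 1\{X'_t(0)=\bar0\}.$$
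These variables are independent and centred, with variance $p\tau_*(1-\tau_*)/w$. In each phase, start $\zeta$ at zero and set
$$\zeta_{t+1}=(1-\alpha_tg/w)\zeta_t+\alpha_tN_t.$$
Let $w_0=w/\Lambda^2$. Call a time in Phase I a *pulse* if $\zeta\le-5A_0$ at all times of that phase within length $2w_0/g$ of it.

**Lemma 6.** *With overwhelming probability, $|\zeta_t|\le A$ throughout, and every interval of length at least $3L^3w/g$ in Phase I contains a pulse.*

*Proof.* The variable $\zeta_t$ is a sum of independent centred terms bounded by $1$. Its variance is at most $\Lambda A_0^2$ in Phase I and $A_0^2$ in Phase II. Bernstein's inequality gives the first claim.

Over length $2w_0/g$, the drift of $\zeta$ is then at most $2A_0/\Lambda$, and its noise has variance at most $2A_0^2/\Lambda$. With overwhelming probability, $\zeta$ changes by at most $A_0$ over every such interval.

Divide Phase I into blocks whose lengths lie between $Lw/g$ and $Lw/g+1$. The value at the start of a block contributes at most $e^{-L}A_1\le A_0$ at its end. The contributions of the new noise are independent across blocks, and each has variance at least $A_0^2/6$. By the Berry–Esseen theorem, each is below $-7A_0$ with probability bounded away from zero. So, with overwhelming probability, any $L^2$ consecutive blocks contain one ending with $\zeta\le-6A_0$. Its endpoint is a pulse. ∎

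Consider the two statements

- $(S_t)$: $\Psi_t(\,\cdot-\zeta_t-D)$ is a barrier for state $0$ at time $t$;
- $(O_t)$: $\Gamma_t$ is a barrier for state $n$ at time $t$.

**Lemma 7.** *With overwhelming probability, the following holds in each phase. If $\Psi$ is a barrier for state $0$ at the start, and $(S_u),(O_u)$ hold at all earlier times $u<t$ of the phase, then $(S_t)$ holds.*

*Proof.* Fix a particle with level $\tau$. Put
$$y_t=\Psi_t^{-1}(\tau),\qquad d_t=\theta_t(0,i)-y_t-\zeta_t.$$
Initially $d\le0$, and we must show that $d_t\le D$. Abbreviate $y=y_t$, $f=f_t(y)$ and $\psi=g+f/b$. Since $\Psi_{t+1}-\Psi_t\le r\alpha_tf_t$,
$$y_t-y_{t+1}\le C\alpha_trf/\psi\le\min\{1,\alpha_tpf/n\}.\tag{16}$$
On the event of Lemma 6, $d_t<0$ therefore implies $d_{t+1}\le C$.

Set $Z_t=0$ if $|\zeta_t|>A_1$ or $y+\zeta_t>2H$; the latter case forces $d_t<0$. Otherwise $f\le2$ and $y\ge H/9$. Under $(S_t)$ and $(O_t)$, Lemmata 1 and 5 together with (14) and (15) give the following lower bounds $\underline K$ for $K_t(0,y+\zeta_t)$.

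- If the next state is $0$, take $\underline K=\tau-C\psi D$.
- If it is $n$, take $\underline K=\Gamma_t(y+\zeta_t-2)-1/m$. This equals $\Gamma_t(y)+g\zeta_t+o(gA_0+pf)$.
- If it is $\bar J$, take
$$\underline K=(1-2gb_0)\mathbf 1\{J\le\min(y-b_0,H-1)\}+2\big(G(y-b_0)-G(H)\big)_+\mathbf 1\{J=H\}.$$
Its average over $J$ is at least $G(y)-Cgb_0$.

Using these formulas, define
$$Z_t=\alpha_t\big(\tau-\underline K-N_t+g\zeta_t/w+pf/n\big).$$
Then $|Z_t|\le C$. By (2), (16) and monotonicity of $K_t$, the statements $(S_t),(O_t)$ imply $d_{t+1}\le\max\{d_t+Z_t,C\}$.

Substitute $\tau=\Gamma_t(y)+pf/2-gA_0$ and average over the three transitions. Since $pb_0=o(A_0)$, we get from (14)
$$\mathbb E_tZ_t\le-(1-o(1))\frac{\alpha_t}w\Big(gA_0+\frac{pf}2\Big)\le-\frac{\alpha_tA_0\psi}{2w}.$$

For the second moment, consider $\tau-\underline K-N_t$. It is $O(\psi D)$ on a self-transition and $O(pH\psi)$ on a transition to $n$. On absorption it equals
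$$\tau-\tau_*-(\underline K-\mathbf 1\{J=0\}),$$
whose mean square is $O(H\psi)$, because $|\tau-\tau_*|\le\min\{1,C(gH+f)\}$. Using also $H\psi=O(L^2)$, we obtain
$$\mathbb E_tZ_t^2\le C\alpha_tpH\psi/w.$$
Apply Lemma 3 to $e_t=d_t-2C$, with $\vartheta$ a small constant multiple of $A_0/(pH)=\Lambda^{-4}$. Since $D=\Lambda^5$, a union bound over the particles finishes the proof. ∎

### C.3. The deterministic path

Work on the event of Lemma 6. For $0\le k\le n$, define
$$\Phi_t^k=\Gamma_t+\frac p4\Big(1-\frac k{2n}\Big)f_t-gc_k,$$
where $c_k=4A+kL$ in Phase I and $c_k=4A(1-k/n)$ in Phase II.

**Lemma 8.** *Statement $(S_t)$ implies that $\Phi_t^0$ is a barrier for state $0$. If $\Phi_t^{k-1}$ and $\Phi_t^k$ are barriers for their states at time $t$, then $\Phi_{t+1}^k$ is a barrier for state $k$ at time $t+1$.*

*Proof.* By (14), $\Psi_t(z-A-D)\ge\Phi_t^0(z)$ on $[-H,2H]$. This gives the first claim.

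For the second, take a particle at $z$ and put $f=f_t(z)$. If $f\ge3$, the new barrier is negative at its next position. Otherwise Lemma 1 and (15), with $1/b=o(p/n)$, give
$$K_t(k,z)\ge\Phi_t^k(z)+\frac{pf}{9n}+g(c_k-c_{k-1}-C).$$

In Phase I, use Lemma 2 with $Y=-pf/(9n)$. Its bracket is at most $\alpha_t(rf+gY/2)\le0$.

In Phase II, use $Y=(5gA/n-pf/(9n))_+$. If $Y>0$, then $f\le45gA/p$, so the slope of the barrier near $z$ is at most $2g$. The bracket is at most $\alpha_t(2gY-10g^2A/n)\le0$. ∎

**Lemma 9.** *In Phase I, suppose that $(S_t)$ holds and all the $\Phi_t^k$ are barriers at every time $t\le t^*$. Then $(O_{t^*})$ holds.*

*Proof.* Write $\Gamma=\Gamma_{t^*}$, and take a particle of state $n$ located at $z_0$ at time $t^*$. If $pf_{t^*}(z_0)\ge40gA_1$, then $\Phi^n_{t^*}(z_0)\ge\Gamma(z_0)$ and we are done.

Otherwise, on $I=[z_0-b,z_0+b]$, the slope $\psi=\Gamma'$ satisfies
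$$\psi=(1+o(1))g,\qquad \psi'=(1+o(1))g/\ell.\tag{17}$$
Also, $f_{t^*}(z_0)<1$ forces $\sigma_{t^*}\ge L^2/r$, which is much larger than $n/g$. During the last $3n/g$ units of length before $t^*$, we have $f_t\le e^{3p/L}f_{t^*}$. At those times, therefore,
$$\Psi_t\ge\Gamma-gA_0,\qquad\Phi_t^k\ge\Gamma-5gA_1.\tag{18}$$

By Lemma 6, choose a pulse such that, with $\sigma$ now denoting signed length measured from it,
$$|\psi(z_0)\sigma-n|\le4L^3w\quad\text{at time }t^*.\tag{19}$$
Define
$$B_0=\frac{10A_1}{w_0^2}=10\Lambda^8,\qquad \frac1{B_k}=\frac1{B_0}+\frac{k^2}\ell,$$
$$V^k(\sigma,z)=3A_0-\frac{kA_0}n-B_k\big(\psi(z)\sigma-k\big)^2-10A_1\frac{(z-z_0)^2}{b^2}.$$
We claim that $\Gamma+gV^k$ is a barrier for state $k$, from a starting time with $\sigma\in[-3w_0/g,-2w_0/g]$ until $t^*$.

*Preliminary bounds.* Put $u=\psi(z)\sigma-k$. Wherever $V^k>-7A_1$, we have $z\in I$ and
$$|u|=O(H^{1/4}\Lambda^5),\qquad |\partial_zV^k|=O(H^{-1/4}\Lambda^{11}),\qquad |\partial_\sigma V^k|=o(1).\tag{20}$$
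Hence $\Gamma+g\max\{V^k,-5A_1\}$ is non-decreasing, with slope between $g/2$ and $2g$ on $I$.

*Initial time.* For $z\in I$ we have $|u|\ge w_0+k$, so $B_ku^2\ge10A_1$. Thus $V^k\le-7A_1$ everywhere, and (18) gives the claim.

*State $0$.* If $|\sigma|>2w_0/g$, the same argument applies. Otherwise $\zeta_t\le-5A_0$, and
$$\Psi_t(z-\zeta_t-D)\ge\Gamma(z)+3gA_0\ge\Gamma(z)+gV^0.$$

*Inductive step for $k\ge1$.* Take a particle at $z$. If $V^k\le-6A_1$ there, then by (20) we have $V^k\le-5A_1$ after the update, and (18) suffices. Otherwise, apply Lemma 1 to the barrier $\Gamma+g\max\{V^{k-1},-5A_1\}$. With (15), this permits
$$Y=g(V^k-V^{k-1}+5)$$
in Lemma 2. The bracket in that lemma equals
$$\alpha_tg\psi\Big[\frac{\partial_\sigma V^k}\psi+\Big(1+\frac g\psi\partial_zV^k\Big)(V^k-V^{k-1}+5)+o(1)\Big].\tag{21}$$
The Taylor error is $o(1)$ because $u$ changes by only $O(g)$ in this expansion. Using (17), we compute
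$$\partial_\sigma V^k/\psi=-2B_ku,$$
$$V^k-V^{k-1}=-\frac{A_0}n+B_{k-1}+2B_{k-1}u+B_kB_{k-1}\frac{2k-1}\ell u^2,$$
$$\frac g\psi\partial_zV^k=-(2+o(1))B_k\frac{u(u+k)}\ell+O(A_1/b).$$
By (20) and $\nu\le10^{-3}$, the expression in square brackets in (21) is
$$-\frac{A_0}n+B_{k-1}+5+\frac{B_kB_{k-1}u^2}{\ell}\big(2k-1-(4+o(1))k\big)+o(1).$$
It is negative, since $A_0/n\ge\Lambda^9$ and $B_{k-1}\le10\Lambda^8$. This proves the claim.

Finally, (19) and $B_n\le2\Lambda^2$ give, at time $t^*$,
$$V^n(\sigma,z_0)\ge2A_0-32L^6\Lambda^8\sqrt H>0.$$
So $\Gamma(z_0)$ is at most the level of the particle. ∎

### C.4. Proof of Proposition 2

At time $t_1$, all the proposed barriers are negative on $[-H,2H]$. Applying Lemmata 7, 8 and 9 in this order at each time propagates them through Phase I.

At time $t_2$, the Phase II functions $\Psi$, $\Gamma$ and $\Phi^k$ all lie below the Phase I function $\Gamma_{t_2}-5gA_1$. The latter is a barrier for every state $0,\dots,n$, so the induction restarts. In Phase II we have $\Phi_t^n\ge\Gamma_t$, so Lemmata 7 and 8 suffice. Since $\Gamma_t\ge\Gamma^*$ for $t\ge t_3$, the first assertion follows.

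Let $N$ be the absorption time from state $n$. The return is $H/2+\gamma^N(J-H/2)$, which is within $N/2$ of $J$. From every state, the mean absorption time is at most $2n/p\le2H\Lambda^{-13}$. The Markov property then gives $\mathbb P(N>H\Lambda^{-12})\le e^{-\Lambda/C}$. Consequently,
$$F^*(n,z)\le G(z)+o(gb_0),\qquad z\in[H/4,H/2].$$
By Lemma 1, an estimate with barrier $\Gamma^*$ has distribution function at least $G+gb_0/5$ on this interval. Its error is at least $gb_0H/30\ge\Lambda^{-20}H^3/\Sigma_0$. ∎

## D. Proofs of Section 3

**Proof of Theorem 1.** Use (12) with $t=T$ and $s=2b_T$. At this point $(b_T/s)^q=2^{-q}\le\Delta$, so $\Phi_T-\kappa-1/m\ge F^*-L^C\Delta$. Rounding $z$ up to the grid gives, for all $x$ and all real $z$,
$$F_T(x,z+3b_T)\ge F^*(x,z)-L^C\Delta.$$
Both laws are supported in $[-H,2H]$. Hence
$$\int(F^*-F_T)_+\,dz\le3b_T+3HL^C\Delta.$$

Now replace $R$ by $1-R$ and $\theta_t(x,i)$ by $H-\theta_t(x,m+1-i)$. The reflected iterates follow (2) with a non-strict inequality in the definition of $F_t$. This can only increase $K_t$, and the comparison used only lower bounds on $K_t$. The same estimate therefore holds for $\int(F_T-F^*)_+\,dz$.

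A union bound, together with $b_T\le H\Delta$ and $H\Delta=L^{c_0}H^{7/4}T^{-1/2}$, finishes the proof. ∎

**Proof of Theorem 2.** We use the notation of Appendix C, in which $H^3/\Sigma_0=H^{7/4}T^{-1/2}$.

*Short schedules.* Suppose that $\sum_{t<T}\alpha_t\le\Lambda^{20}\Sigma_0$. Take a single absorbing state with reward $1$, and put
$$g'=\frac{H}{16\Lambda^{20}\Sigma_0},\qquad \Phi_t(z)=g'\Big(z-4g'\sum_{u<t}\alpha_u\Big).$$
We have $1/m\le g'\le1/(4H)$ and $K_t(z)\ge F_t(z-3)$. Since $\theta_0=0$, Lemma 2 with $Y=4g'$ shows that every $\Phi_t$ is a barrier.

Thus $g'(z-H/4)$ is a barrier for all iterates and for all their averages. The true return is $H$, so the error is at least $g'H^2/10\ge\Lambda^{-21}H^3/\Sigma_0$.

*Long schedules.* Otherwise, put $j_*=\lceil k_0/\nu\rceil$ and $\Sigma_j=(5L^6)^j\Sigma_0$ for $0\le j\le j_*$. Let $u_j$ be the first time at which $[u_j,T)$ has length at most $\Sigma_j$. Monotonicity of the stepsizes gives
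$$\frac1T\le\frac{\Sigma_0-1}T\le\alpha_{u_0}\le\dots\le\alpha_{u_{j_*}}\le1.$$
Hence some $j<j_*$ satisfies $\alpha_{u_{j+1}}\le\Lambda\alpha_{u_j}$. Conditions (a)–(c) hold with
$$t_1=u_{j+1},\qquad t_2=u_j,\qquad\Sigma=\Sigma_j,\qquad\underline\alpha=\alpha_{u_j}.$$
Proposition 2 gives the bound for the last iterate.

*Averages over long schedules.* An increasing barrier imposes an upper bound on each particle, so it is preserved by averaging. It is therefore enough to arrange that $t_3\le\lceil T/2\rceil$.

If $[\lceil T/2\rceil,T)$ has length at most $\Sigma_0$, the preceding choice already does this. Otherwise take
$$t_1=\lfloor T/4\rfloor,\qquad t_2=T,\qquad\Sigma=\Sigma_0/\Lambda,\qquad\underline\alpha=\alpha_{T-1}\ge\frac{\Sigma_0}{k_0T}.$$
The interval $[0,t_1)$ carries at least a fifth of the total length, and $[t_1,\lceil T/2\rceil)$ has length at least $\Sigma_0/2$. So (a)–(c) hold and $t_3\le\lceil T/2\rceil$. Proposition 2 applies once more. ∎
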